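\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\diff{\,\mathrm{d}}
\def\Dexh{\bar D^{\mathrm{exh}}}

\begin{document}
\title{Random timers in polling models with forced idle times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aurzada and Schwinn studied four wait-and-see strategies for cyclic polling models with Poisson arrivals. They conjectured that random timers do not improve on deterministic ones. We decide this for each strategy and each number $N\ge2$ of stations, for timers drawn independently at every visit.
Deterministic timers suffice for Strategies~I and~III, and for Strategy~IV with $N=2$. In all other cases, and for every total load $\rho_0\in(0,1)$, we construct a counterexample with exponential service times and random switchover times.
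For Strategy~II we give two stronger examples. At loads close to one, of order $(1-\rho_0)^{-1/2}$ timer values can be too few. At small loads, a timer with two values can multiply the best saving over the exhaustive strategy by more than $2^{1/(3\rho_0)}$. The savings in these two examples are small compared with the delay itself.
\end{abstract}

\section{Introduction}
\subsection{Model}
We work with the polling model of~\cite{AS}. A single server visits stations $1,\dots,N$ cyclically, where $N\ge2$. Messages reach station~$i$ in a Poisson stream of rate $\lambda_i>0$ and are served in order of arrival. Their service times have mean $b_i>0$ and finite second moment $b_i^{(2)}$. The loads are $\rho_i=\lambda_ib_i$, and we assume $\rho_0=\sum_i\rho_i<1$.

The move from station~$i$ to its successor takes a switchover time $R_i\ge0$ with mean $r_i$ and finite second moment. We write $r_0>0$ and $r_0^{(2)}$ for the first two moments of $R_1+\dots+R_N$. All arrival streams, service times and switchover times are independent.

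Let $\E D_i$ be the steady-state mean time that a message spends at station~$i$ before its service begins. The quantity to be minimised is the \emph{delay}
\[
\bar D=\sum_{i=1}^N\frac{\rho_i}{\rho_0}\,\E D_i .
\]

\subsection{Wait-and-see strategies}
The server works whenever its current station holds a message, and it only leaves a station that is empty. A timer $\tau_i\ge0$ may keep it waiting at the empty station~$i$. Four ways of using the timer are compared in~\cite{AS}.
\begin{itemize}
\item \textbf{Strategy I.} The visit ends when the server has waited for a total time~$\tau_i$.
\item \textbf{Strategy II.} The timer starts when the server arrives. The visit ends as soon as the timer has expired and the station is empty.
\item \textbf{Strategy III.} The same rule applies, but the timer starts when the station is empty for the first time during the visit.
\item \textbf{Strategy IV.} The server only waits if it finds the station empty on arrival. It then leaves after time $\tau_i$, unless a message arrives earlier. In that case it leaves at the end of the resulting busy period.
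\end{itemize}
With all timers equal to zero we obtain the \emph{exhaustive strategy}, whose delay we denote by $\Dexh$.

We let the server draw $\tau_i$ afresh at each visit, independently of everything else, from a distribution that depends only on~$i$ and has a finite second moment. The timers in~\cite{AS} are deterministic. On the basis of simulations, it is conjectured in \cite[Section~1.2]{AS} that the minimal delay cannot be lowered by making them random.

\subsection{Overview of contents}
We obtain the following results.
\begin{itemize}
\item The conjecture holds for Strategies~I and~III, and for Strategy~IV with $N=2$ (Theorem~\ref{thm:true}).
\item It fails for Strategy~II with any $N\ge2$ and for Strategy~IV with any $N\ge3$. There are counterexamples at every total load (Theorem~\ref{thm:false}).
\item For Strategy~II, no fixed number of timer values is enough for all models (Theorem~\ref{thm:values}).
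\item For Strategy~II, there are lightly loaded models in which deterministic timers achieve only an exponentially small fraction of the possible saving over the exhaustive strategy (Theorem~\ref{thm:ratio}).
\end{itemize}
Section~\ref{sec:related} discusses earlier work. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\subsection{Related work}\label{sec:related}
Cooper et al.~\cite{CNS} determine when a constant forced idle time reduces the waiting times. Strategy~I was introduced by Pek\"oz~\cite{Pekoz} for symmetric models and analysed in general by Aurzada et al.~\cite{ABS}. Boxma et al.~\cite{BSY} compute the waiting time distributions for Strategy~IV with two stations and one timer, which may be random. Strategies~II and~III are due to Aurzada and Schwinn~\cite{AS}. We know of no earlier example in which random timers beat all deterministic ones under any of these strategies.

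For partially observed Markov decision processes, it is well known that a controller without memory can profit from randomisation~\cite{SJJ}. In the finite case, $k$ actions suffice for an observation that is compatible with at most $k$ states~\cite{MR}. Our argument for Strategy~IV with two stations is an analogue of the case $k=1$; see also \cite[Proposition~7]{MM}. These results do not say whether randomisation helps in a polling model.

Our formula for the delay comes from the workload decomposition~\cite{BG,Boxma}, applied as in~\cite{ABS,AS}. The examples for Strategy~II pass through a fluid model. Fluid models are used to control polling systems in~\cite{HDP}, for instance; in ours the switchover times and timers remain random.

\section{Results}\label{sec:results}
Fix a polling model and one of the four strategies. The \emph{saving} of a choice of timers is $\Dexh-\bar D$. Let $G_k$ be the supremum of the saving when each of the $N$ timers takes at most $k$ values, and let $G_\infty$ be the supremum over all timers. Then
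\[
0\le G_1\le G_2\le\dots\le G_\infty ,
\]
and the conjecture asserts that $G_1=G_\infty$. We call a model \emph{simple} if its service times are exponential and its switchover times take finitely many values.

\subsection{Basic theorems}
\begin{thm}\label{thm:true}
Consider Strategy~I or~III with $N\ge2$, or Strategy~IV with $N=2$. For every choice of random timers there are deterministic timers whose delay is not larger.
\end{thm}

The proof is short. Our main result is that this list of cases is complete.

\begin{thm}\label{thm:false}
Consider Strategy~II with $N\ge2$ or Strategy~IV with $N\ge3$. For every $\rho_0\in(0,1)$ there is a simple model with $N$ stations and total load $\rho_0$ in which $G_2>G_1$.
\end{thm}

In all our examples only the timer at station~$1$ is random, while the competing timers are optimised at all stations simultaneously. The examples are tuned so that two quite different timer values perform about equally well. The longer one gains more if it was not used in the preceding cycle, and so a mixture is better than either.

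\subsection{How far can the conjecture fail?}
One might hope to repair the conjecture by allowing two values, or some other fixed number of them. This is not possible.

\begin{thm}\label{thm:values}
Consider Strategy~II with $N\ge2$. Let $k\ge1$ and
\[
1-\frac{1}{64(k+1)^2}\le\rho_0<1 .
\]
There is a simple model with $N$ stations and total load $\rho_0$ in which $G_\infty>G_k$.
\end{thm}

Nor do deterministic timers secure a fixed fraction of the saving.

\begin{thm}\label{thm:ratio}
Consider Strategy~II with $N\ge2$. For every sufficiently small $\rho_0>0$ there is a simple model with $N$ stations and total load $\rho_0$ in which
\[
G_2>2^{1/(3\rho_0)}\,G_1 .
\]
\end{thm}

\begin{rem}
Theorem~\ref{thm:ratio} compares savings, not delays. All our examples arise from limiting procedures with specially chosen, non-deterministic switchover times, and the improvements we exhibit are small relative to $\bar D$. They are therefore compatible with the simulations reported in~\cite{AS}. We do not determine the largest fraction of the delay that randomisation can remove.
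\end{rem}

\section{Proofs}\label{sec:proofs}
\subsection{Preparations}
The queue lengths at the exits from station~$N$ form a Markov chain. The server waits at most $\tau_i$ per visit, so this chain is stochastically dominated by the one for Strategy~I. The latter is a subcritical multitype branching process with immigration (cf.~\cite{Resing}), with square-integrable offspring and immigration. The empty state can be reached from any state in one cycle. Hence there is a unique steady state, the empty state is positive recurrent, and the visit times are square-integrable. We work in steady state and write $\|\cdot\|$ for the $L^2$ norm.

For a visit to station~$i$, let $S_i$ be its length, $I_i$ the preceding intervisit time, and $W_i$ the time spent waiting. Put $f_i=\E W_i$ and $f_0=\sum_if_i$. The mean cycle time $\E C$ satisfies
\[
\E C=\frac{r_0+f_0}{1-\rho_0},\qquad \E S_i=\rho_i\E C+f_i .
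\]

The \emph{age} of a station is the time since the server last left it. Let $\alpha_{ij}$ be the age of station~$j$ when the server arrives at station~$i$. Let $L_i(t)$ be the time spent waiting during the first $t$ time units of that visit. With cyclic indices, put $r_{ij}=r_i+\dots+r_{j-1}$ and
\[
U_i=\E\int\sum_{j\ne i}\rho_j(\alpha_{ij}+t)\diff L_i(t),\qquad
d_i=\sum_{j\ne i}\rho_jr_{ij}.
\]

\begin{lem}
For all four strategies and all timers,
\begin{equation}\label{eq:D}
\bar D=D_0+\frac{\frac12r_0^{(2)}+\rho_0^{-1}\sum_i(U_i+d_if_i)}{r_0+f_0},
\end{equation}
where
\[
D_0=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho_0)}+\frac{r_0\sum_{j<l}\rho_j\rho_l}{\rho_0(1-\rho_0)} .
\]
\end{lem}
\begin{proof}
Let $V$ be the workload, and call the server idle if it is switching or waiting. The workload decomposition~\cite{BG,Boxma} and Little's law give, respectively,
\[
\E V=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho_0)}+\E[V\mid\text{idle}],\qquad
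\E V=\rho_0\bar D+\frac12\sum_i\lambda_ib_i^{(2)} .
\]
Arrivals at station~$j$ do not affect the server until it returns there. While it is elsewhere, we may thus replace the work at station~$j$ by $\rho_j$ times its age when taking expectations. So $U_i$ is the expected integral of $V$ over the waiting periods of a visit, and the mean workload at an exit from station~$i$ is
\begin{equation}\label{eq:Vi}
\bar V_i=\sum_{j\ne i}\rho_j\bigl(r_{ji}+\E S_{j+1}+\dots+\E S_i\bigr).
\end{equation}
The expected integral of $V$ over the switchovers of a cycle is therefore
\[
\sum_i\Bigl(r_i\bar V_i+\frac{\rho_0}2\E R_i^2\Bigr)
=\frac{\rho_0}{2}r_0^{(2)}+r_0\,\E C\sum_{j<l}\rho_j\rho_l+\sum_id_if_i .
\]
Adding $\sum_iU_i$ and dividing by $r_0+f_0$ gives $\E[V\mid\text{idle}]$.
\end{proof}

With $\theta=r_0^{(2)}/(2r_0)$ we have $\Dexh=D_0+\theta$, and \eqref{eq:D} becomes
\begin{equation}\label{eq:saving}
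\rho_0(r_0+f_0)(\Dexh-\bar D)=\sum_i\bigl(\rho_0\theta f_i-U_i-d_if_i\bigr).
\end{equation}

We also need to control fluctuations of the input. Let $\Xi_i(t)$ be the work arriving at station~$i$ in the first $t$ time units after an exit from it, and put $\Delta_i=\sup_{t\le I_i+S_i}|\Xi_i(t)-\rho_it|$. Conservation of work, Doob's inequality and Wald's identity give
\begin{equation}\label{eq:fluct}
S_i=\Xi_i(I_i+S_i)+W_i,\qquad \|\Delta_i\|^2\le4\lambda_ib_i^{(2)}\,\E C .
\end{equation}
The time $I_i+S_i$ consists of one visit and one switchover for each station. Taking norms in the first equation and summing over~$i$, we get
\begin{equation}\label{eq:L2}
(1-\rho_0)\sum_i\|S_i\|\le\sum_i\bigl(\|R_i\|+\|W_i\|+\|\Delta_i\|\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:true}}
\paragraph{Strategies I and III.}
The part of a visit that follows the first busy period is independent of the past and has mean length $f_i/(1-\rho_i)$. Hence
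\[
U_i=f_i\Bigl(\bar V_i-\frac{(\rho_0-\rho_i)f_i}{1-\rho_i}\Bigr)+(\rho_0-\rho_i)\psi_i ,
\]
where $\psi_i$ is the expected integral, over the waiting periods, of the time since the end of the first busy period. By \eqref{eq:D} and \eqref{eq:Vi}, it is enough to show that a deterministic timer minimises $\psi_i$ for given $f_i$.

For Strategy~I we have $f_i=\E\tau_i$ and $\psi_i=\E\tau_i^2/(2(1-\rho_i))$, so Jensen's inequality applies. For Strategy~III let $p(t)\ge1-\rho_i$ be the probability that the M/G/1 queue of station~$i$, started empty, is empty at time~$t$. Then
\[
f_i=\int_0^\infty\P(\tau_i>t)p(t)\diff t,\qquad
\psi_i=\int_0^\infty t\,\P(\tau_i>t)p(t)\diff t .
\]
Choose $T$ with $\int_0^Tp(t)\diff t=f_i$. Replacing $\tau_i$ by $T$ lowers $\psi_i$ by
\[
\int_0^\infty(t-T)\bigl(\P(\tau_i>t)-\mathbf 1_{\{t<T\}}\bigr)p(t)\diff t\ge0 .
\]

\paragraph{Strategy IV with two stations.}
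The system regenerates whenever the server leaves station~$2$ with both queues empty. Between two regenerations, only the first visit to station~$1$ can find that station empty, so $\tau_1$ is used at most once. Fix the distribution of $\tau_2$. By the renewal reward theorem,
\[
\bar D=\frac{\E a(\tau_1)}{\E\ell(\tau_1)}
\]
with functions $a\ge0$ and $\ell>0$ that do not depend on the distribution of~$\tau_1$. Some $T$ satisfies $a(T)/\ell(T)\le\bar D$, so we may replace $\tau_1$ by~$T$. Now repeat the argument with the stations exchanged. \qed

\subsection{Proofs for Strategy II}
\subsubsection{Reduction to a scalar recursion}
Given $\rho_0\in(0,1)$, choose $\rho_1,\rho_2$ such that
\begin{equation}\label{eq:loads}
\rho_1+\rho_2=\rho_0,\qquad 0<\rho_2<\rho_1<\tfrac12,\qquad 2\rho_2(1-\rho_2)>\rho_0(1-\rho_0).
\end{equation}
This holds whenever $\rho_2$ is slightly smaller than $\rho_0/2$. Put
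\[
m_i=\frac{\rho_i}{1-\rho_i},\qquad m=m_1,\qquad \gamma=m_1m_2<1 .
\]
Let $c\in\mathbb R$, let $A,B\ge0$ be random variables with finitely many values, and let $u$ have a square-integrable distribution $\nu$ on~$\mathbb R$. For independent copies $A_n,B_n,u_n$, consider
\begin{equation}\label{eq:rec}
X_n=\gamma Y_{n-1}+mB_n-A_n,\qquad Y_n=B_n+\max(u_n,X_n).
\end{equation}
Up to a common shift, $u_n$ will be the timer at station~$1$, $X_n$ the length of the first busy period there, and $Y_n$ the age of station~$2$ at the end of the visit.

The map $Y_{n-1}\mapsto Y_n$ is non-decreasing and $\gamma$-Lipschitz. Hence \eqref{eq:rec} has a unique stationary solution, which is square-integrable and monotone in the timers. It satisfies
\[
X_n,Y_n\ge-a_*,\qquad\text{where } a_*=\frac{\max A}{1-\gamma},
\]
so the timer value $-a_*$ means that the server does not wait. If $u\le m$, then also $Y_n\le\bar y:=(1+m)/(1-\gamma)$. Define
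\[
\varphi(x,b,u)=\int_x^{\max(x,u)}(c-b-t)\diff t,\qquad J(\nu)=\E\varphi(X_n,B_n,u_n),
\]
and let $J_k\ge0$ be the supremum of $J$ over distributions with at most $k$ values.

We have $2J(\nu)=\E(X_n+B_n-c)^2-\E(Y_n-c)^2$, and $X_n+B_n-\gamma Y_{n-1}$ is bounded. Thus $2J(\nu)=-(1-\gamma^2)\E Y_n^2+O(1+\E|Y_n|)$. Since $Y_n\ge u_n$, it follows that
\begin{equation}\label{eq:coercive}
J(\nu)\le O(1)-\tfrac14(1-\gamma^2)(\E u^+)^2
\end{equation}
uniformly in~$\nu$.

\begin{lem}\label{lem:red}
Let $N\ge2$ and $K\ge1$. Suppose that $J(\nu)>KJ_k$ for some $\nu$ with bounded support. Then there is a simple model with $N$ stations and total load $\rho_0$ in which Strategy~II saves more than $KG_k$ when $\tau_1$ is distributed as a suitable translate of $\nu$ and the other timers are zero.
\end{lem}
\begin{proof}
We first prove the assertion for a fluid model with loads $\rho_1,\rho_2$ and $\rho_i=m_i=0$ for $i\ge3$. This model is the stationary solution of
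\begin{equation}\label{eq:fluid}
S_i=\max(\tau_i,m_iI_i),\qquad L_i(t)=(1-\rho_i)\bigl(\min(t,\tau_i)-m_iI_i\bigr)^+ .
\end{equation}
It exists because each $S_1$ is a $\gamma$-Lipschitz function of the preceding one. Its delay is defined by \eqref{eq:D} with $\sum_i\lambda_ib_i^{(2)}=0$, so \eqref{eq:saving} holds.

\emph{Step 1: The switchover times.}
Let $s$ be large. In Steps~1 and~2, all $O$-terms are uniform in $s$ and in the timers. Put
\[
R_1=s-\frac{A}{m+\gamma}+R^*,\qquad R_N=B,\qquad R_i=0\quad(1<i<N),
\]
where $R^*$ is independent of $A$ and equals $s^3$ with probability $\kappa s^{-4}$, and $0$ otherwise. For bounded $\kappa\ge0$ we have $\E R^*=O(1/s)$ and $\theta=(1+\kappa)s/2+O(1)$. Let $x_0=\rho_1s/(1-\rho_0)$, which solves $x_0=\gamma x_0+(m+\gamma)s$. By the last condition in \eqref{eq:loads} and the intermediate value theorem, we can choose a bounded $\kappa=\kappa(s)$ such that
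\begin{equation}\label{eq:tune}
\rho_0\theta=\rho_2(r_1+x_0+c)=\frac{\rho_2(1-\rho_2)}{1-\rho_0}\,s+O(1).
\end{equation}

\emph{Step 2: The saving in the fluid model.}
Take arbitrary timers. Let cycle~$n$ begin with the switchover $B_n$, and let $A_{n+1}$ be the copy of $A$ in $R_{1,n}$. Put $P_n=\sum_{i\ge3}\tau_{i,n}$ and $e_n=S_{2,n}-m_2I_{2,n}\ge0$. Both have mean $O(f')$, where $f'=f_2+\dots+f_N$. We have
\[
I_{2,n}=P_{n-1}+B_n+S_{1,n}+R_{1,n},\qquad
I_{1,n+1}=R_{1,n}+S_{2,n}+P_n+B_{n+1}.
\]
Set $u_n=\tau_{1,n}-x_0$, $X'_n=mI_{1,n}-x_0$ and $Y_n'=B_n+S_{1,n}-x_0$. Then $Y_n'=B_n+\max(u_n,X'_n)$ and
\begin{align*}
X'_{n+1}&=\gamma Y_n'+mB_{n+1}-A_{n+1}+\xi_n,\\
\xi_n&=(m+\gamma)R_n^*+\gamma P_{n-1}+m(e_n+P_n)\ge0 .
\end{align*}
Comparison with \eqref{eq:rec} gives $X_n'\ge X_n$ and $\E(X'_n-X_n)=O(s^{-1}+f')$.

While the server waits at a station $i\ge2$, the age of station~$1$ is at least $R_{1,n}+m_2I_{2,n}\ge(x_0-a_*)/m$. By \eqref{eq:tune},
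\[
U_i-\rho_0\theta f_i\ge\bigl((1-\rho_1)(x_0-a_*)-\rho_0\theta\bigr)f_i
=\bigl((\rho_1-\rho_2)s+O(1)\bigr)f_i .
\]
At station~$1$ we have $d_1=\rho_2r_1$ and $\alpha_{12}=P_{n-1}+B_n$. For large $s$, equations \eqref{eq:saving} and \eqref{eq:tune} therefore give
\begin{equation}\label{eq:key}
\rho_0(r_0+f_0)(\Dexh-\bar D)\le\rho_2(1-\rho_1)\,\E\varphi(X_n',B_n,u_n)-\tfrac12(\rho_1-\rho_2)sf',
\end{equation}
with equality if $\tau_2=\dots=\tau_N=0$. On $[-a_*,\infty)$, the function $\varphi(\cdot,B_n,u_n)$ is bounded above by a constant and has Lipschitz constant $O(1+u_n^+)$. As $u_n$ is independent of $(X_n,X_n')$,
\begin{equation}\label{eq:lip}
\E\varphi(X_n',B_n,u_n)=\E\varphi(X_n,B_n,u_n)+O\bigl((s^{-1}+f')(1+\E u^+)\bigr).
\end{equation}

Suppose that the saving is positive. Then \eqref{eq:key} shows that $f'=O(1/s)$ and that the left side of \eqref{eq:lip} is positive. By \eqref{eq:coercive}, this forces $\E u^+=O(1)$. Hence timers with at most $k$ values save at most
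\[
\frac{\rho_2(1-\rho_1)}{\rho_0r_0}\bigl(J_k+O(1/s)\bigr).
\]
Conversely, let $u$ have the distribution $\nu$ of the lemma. For large $s$, the timer $\tau_1=x_0+u$ is non-negative. With the other timers zero we have $f_0=O(1)$, and the saving equals the last expression with $J(\nu)$ in place of $J_k$. So the assertion holds in the fluid model for some $s$, which we now fix.

\emph{Step 3: Return to Poisson arrivals.}
Keep the switchover times. Take exponential service times with mean $\zeta$, and positive loads with sum $\rho_0$ that differ from the fluid loads by at most~$\zeta$. We claim that, as $\zeta\to0$, the delay converges to the fluid delay uniformly over timers with $\max_i\|\tau_i\|\le M$, for every~$M$.

The symbols $\rho_i,m_i$ continue to denote the fluid values. By \eqref{eq:fluct} and \eqref{eq:L2}, the norms $\|S_i\|$ stay bounded, and $\Delta_i'=\sup_{t\le I_i+S_i}|\Xi_i(t)-\rho_it|$ tends to zero in $L^2$, uniformly in these timers. For $t\le\tau_i$ we have $L_i(t)=\sup_{x\le t}(x-\Xi_i(I_i+x))^+$. Together with \eqref{eq:fluct}, this yields
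\[
|L_i(t)-(1-\rho_i)(t-m_iI_i)^+|\le\Delta_i',\qquad
|S_i-\max(\tau_i,m_iI_i)|\le\frac{2\Delta_i'}{1-\rho_i}.
\]
Drive \eqref{eq:fluid} by the same switchover times and timers, and let $\delta_i$ be the $L^2$ distance between the two versions of $S_i$. Then $\delta_i\le\rho_i\sum_j\delta_j+2\|\Delta_i'\|$, so $\sum_i\delta_i\to0$. Hence $I_i$ and $\alpha_{ij}$ converge in $L^2$, and so does $L_i$ in the supremum norm. Since
\[
\int_0^{\tau_i}(\alpha_{ij}+t)\diff L_i(t)=(\alpha_{ij}+\tau_i)L_i(\tau_i)-\int_0^{\tau_i}L_i(t)\diff t,
\]
the Cauchy--Schwarz inequality shows that $f_i$ and $U_i$ converge uniformly. This proves the claim.

It remains to exclude large timers. Let $i$ maximise $\|\tau_i\|$, and pick $j\in\{1,2\}$ with $j\ne i$. Messages arriving in an intervisit period wait at least until its end, and $I_j\ge\tau_i$. Therefore
\[
\E D_j\ge\frac{\E I_j^2}{2\E C}\ge\frac{(1-\rho_0)\|\tau_i\|^2}{2(r_0+N\|\tau_i\|)} .
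\]
For a suitable $M$, timers with $\|\tau_i\|>M$ thus save nothing for all small $\zeta$, and by the claim they save nothing in the fluid model. So $G_k$ converges to its fluid value, and the lemma follows for small~$\zeta$.
\end{proof}

\subsubsection{Rare early arrivals of the server}
The examples for Theorems~\ref{thm:false} and~\ref{thm:values} use the same $A$ and $B$. Keep the loads fixed, let $q\to0$, and put $\eps=q^4$. Let $B=1$ with probability $q$ and $A=\bar y+1$ with probability~$\eps$; otherwise these variables are zero. Assume $0\le c\le q\le m$. We call cycle~$n$ \emph{early} if $A_n>0$ and \emph{regular} otherwise, and we write $\varphi_n=\varphi(X_n,B_n,u_n)$.

Let $(X^0,Y^0)$ solve \eqref{eq:rec} without waiting. Then $X_n^0\le X_n$. In an early cycle $X_n^0\le-2$, and also $X_n\le-2$ if $u\le c$. For an early cycle, define
\[
Z_n=c-\max\bigl(X_n^0,\min(u_n,c)\bigr)\ge0 .
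\]
The number $\Gamma=\E[\varphi(X_n^0,B_n,c);\text{ early}]$ does not depend on~$\nu$.

\begin{lem}\label{lem:early}
For every $\nu$,
\[
\E[\varphi_n;\text{\rm\ early}]\le\Gamma+\eps\,\E\bigl[qZ_n-\tfrac12Z_n^2\bigm|\text{\rm early}\bigr].
\]
If $-2\le u\le c$, then $Z_n=c-u_n$ and the two sides differ by $O(\eps^2+\eps c)$.
\end{lem}
\begin{proof}
Consider an early cycle. The integrand $c-B_n-t$ is non-positive for $t\ge c$. Its integral from $X_n^0$ to any $y\in[X_n^0,c]$ is non-negative, because $X_n^0\le-2$ and $B_n\le1$. Hence
\[
\varphi_n\le\varphi\bigl(X_n^0,B_n,\min(u_n,c)\bigr)=\varphi(X_n^0,B_n,c)+B_nZ_n-\tfrac12Z_n^2 .
\]
Given the other variables, $Z_n$ is non-increasing in $B_n$. So the conditional mean of $B_nZ_n$ is at most that of $qZ_n$, which proves the inequality.

Now let $-2\le u\le c$. Then $Z_n=c-u_n$ is independent of $B_n$, and the loss in the displayed inequality is $O(X_n-X_n^0)$. Let $Y^1\ge0$ solve \eqref{eq:rec} without waiting and with $A=0$. Then $Y^0_n\le Y_n\le Y_n^1+c$ and $\E(Y_n^1-Y_n^0)=O(\eps)$. Finally, $X_n-X_n^0=\gamma(Y_{n-1}-Y_{n-1}^0)$ is independent of~$A_n$.
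\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:false} for Strategy II}
Put $c=q^3\sqrt{(1+\gamma)/(1-\gamma)}$, $v=c/(1+\gamma)$ and $h=\eps q^2/2$. Then
\[
\max_{x\ge0}\int_{\gamma x}^x(c-t)\diff t=\int_{\gamma v}^v(c-t)\diff t=h .
\]

\paragraph{Deterministic timers.}
For constant $u$ we have $Y_{n-1}\ge u$, so $X_n\ge\gamma u$ in regular cycles. If $u\le0$, regular cycles contribute nothing to $J$, and early ones contribute at most $\Gamma+h$ by Lemma~\ref{lem:early}. If $u>0$, then $Z_n\le c$, so early cycles contribute at most $\Gamma+\eps qc$. In regular cycles we then have $\varphi_n\le\int_{\gamma x}^x(c-t)\diff t\le h$ with $x=\min(u,c)$. Hence
\[
J_1\le\Gamma+h+o(h).
\]

\paragraph{A random timer.}
Let $u$ equal $c-q$ or $v$, each with probability $\frac12$. By Lemma~\ref{lem:early}, early cycles contribute $\Gamma+h/2+o(h)$. In regular cycles $\varphi_n\ge0$: if $B_n=0$ the integrand is non-negative, and if $B_n=1$ then $X_n\ge m-q>u_n$ for small~$q$.

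Consider the event that cycle~$n$ is regular and that $B$ vanishes in this cycle and in the $\lceil q^{-1/2}\rceil$ preceding ones. It has probability $1-o(1)$ and is independent of the timers. In these cycles $Y_j\le\max(v,\gamma Y_{j-1})$. Since $Y\le\bar y$, we get $Y_{n-2},Y_{n-1}\le v$ for small~$q$. If $u_{n-1}=c-q$, we even have $Y_{n-1}\le\gamma v$.

On this event, therefore, $\varphi_n\ge h$ if $u_{n-1}=u_n=v$. If $u_{n-1}=c-q$ and $u_n=v$, then
\[
\varphi_n\ge\int_{\gamma^2v}^v(c-t)\diff t\ge(1+\gamma)h .
\]
Altogether $J(\nu)\ge\Gamma+(1+\gamma/4)h-o(h)>J_1$ for small~$q$. Lemma~\ref{lem:red} completes the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:values}}
By \eqref{eq:loads}, we have $1-\gamma=(1-\rho_0)/((1-\rho_1)(1-\rho_2))<4(1-\rho_0)$. The assumption on $\rho_0$ thus gives
\begin{equation}\label{eq:gamma}
\gamma^2>1-\frac1{8(k+1)^2}.
\end{equation}
Take $c=0$ and put $\Lambda=q/(1-\gamma^2)$, with $q$ so small that $\Lambda<m<1$. Write $u^-=\max(-u,0)$. We extend $Z$ to regular cycles by
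\[
Z_n=\min(u_n^-,\gamma Z_{n-1}),
\]
and let $Z_{(j)}$ be its value after an early cycle followed by $j$ regular ones.

Let $\sigma_0,\sigma_1,\dots$ be independent copies of a variable $\sigma\in[0,1]$. For $0<\beta\le1$ define
\[
\Phi_\beta(\sigma)=\E\sigma-\frac12\sum_{j\ge0}\beta^j\,\E\min(\sigma_0,\dots,\sigma_j)^2 .
\]
Put $g(z)=1-\beta\,\P(\sigma>z)$. Summing the geometric series gives
\begin{equation}\label{eq:Phi}
\begin{split}
\beta\,\Phi_\beta(\sigma)&=\int_0^1(1-g(z))\Bigl(1-\frac z{g(z)}\Bigr)\diff z\\
&=\frac16-\int_0^1\frac{(g(z)-\sqrt z)^2}{g(z)}\diff z .
\end{split}
\end{equation}

\paragraph{Timers with at most $k$ values.}
Induction from the last early cycle shows that $Y_n\ge-Z_n$. In a regular cycle, therefore,
\[
\varphi_n\le\varphi(-\gamma Z_{n-1},0,-u_n^-)=\tfrac12(\gamma^2Z_{n-1}^2-Z_n^2).
\]
Adding the bound of Lemma~\ref{lem:early} and using stationarity, we obtain
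\[
J(\nu)\le\Gamma+\eps q\,\E Z_{(0)}-\frac{1-\gamma^2}2\E Z_n^2,\qquad
\E Z_n^2=\eps\sum_{j\ge0}(1-\eps)^j\,\E Z_{(j)}^2 .
\]
Put $\sigma=\min(u^-/\Lambda,1)$. Then $\min(Z_{(0)},\Lambda)=\Lambda\sigma_0$ and $Z_{(j)}\ge\Lambda\gamma^j\min(\sigma_0,\dots,\sigma_j)$. The function $qz-(1-\gamma^2)z^2/2$ decreases for $z\ge\Lambda$, so
\[
J(\nu)\le\Gamma+\eps q\Lambda\,\Phi_\beta(\sigma)\qquad\text{with }\beta=(1-\eps)\gamma^2 .
\]
Here $0<g\le1$, and $g$ is constant on each of at most $k+1$ intervals. Since $\sqrt z$ has slope at least $\frac12$, an interval of length $x$ contributes at least $x^3/48$ to the last integral in \eqref{eq:Phi}. By convexity, that integral is at least $1/(48(k+1)^2)$. With \eqref{eq:gamma} we conclude
\begin{equation}\label{eq:upper}
\limsup_{q\to0}\frac{J_k-\Gamma}{\eps q\Lambda}\le\frac1{6\gamma^2}\Bigl(1-\frac1{8(k+1)^2}\Bigr)<\frac16 .
\end{equation}

\paragraph{A timer with a density.}
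Let $u=-\Lambda\sigma$ with $\P(\sigma\le z)=\sqrt z$ on $[0,1]$. The distributions of $Z_{(j)}/\Lambda$ then do not depend on~$q$. By Lemma~\ref{lem:early}, early cycles contribute
\[
\Gamma+\eps\,\E\bigl[qZ_{(0)}-\tfrac12Z_{(0)}^2\bigr]+O(\eps^2).
\]
In regular cycles $\varphi_n\ge0$, since $B_n=1$ implies $X_n\ge m-\Lambda>0$.

Fix $j\ge1$. Consider the event that the last early cycle up to $n$ was $n-j$ and that $B_{n-j}=\dots=B_n=0$. It has probability $\eps(1-o(1))$. On it, $Y=-Z$ in cycles $n-j,\dots,n$, so $\varphi_n=\frac12(\gamma^2Z_{n-1}^2-Z_n^2)$. Summing over $j$ with Fatou's lemma yields
\[
\liminf_{q\to0}\frac{J(\nu)-\Gamma}{\eps q\Lambda}\ge\E\sigma-\frac12\sum_{j\ge0}\E\bigl(Z_{(j)}/\Lambda\bigr)^2\ge\Phi_1(\sigma)=\frac16 .
\]
Here we used $Z_{(j)}\le\Lambda\min(\sigma_0,\dots,\sigma_j)$ and \eqref{eq:Phi}. By \eqref{eq:upper}, we have $J(\nu)>J_k$ for small $q$, and Lemma~\ref{lem:red} applies. \qed

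\subsubsection{Proof of Theorem~\ref{thm:ratio}}
For small $\rho_0$, we can satisfy \eqref{eq:loads} with $\rho_0/2\le m\le0.6\rho_0$ and $m^2/2\le\gamma\le m^2$. In this proof the constants in $O(m)$ are absolute. Put $\ell=\lfloor1/(4m)\rfloor$. Let $B$ be uniform on $\{0,1\}$, and let $A/m$ take values in $\{0,\dots,\ell\}$ with
\[
\P(A/m\ge j)=m2^{-j-2}\qquad(1\le j\le\ell).
\]
Write $c=m\bar c$ with $\bar c\in[\frac12,\frac34]$, and put $\bar u=u/m$ and $z_n=\gamma Y_{n-1}/m$. The bounds on $Y$ give $z_n\ge-m$ for all timers, and $z_n\le2m$ if $\bar u\le\frac34$.

Averaging over $A_n$ and $B_n$, we get $J(\nu)=m^2\,\E H(\bar u_n,z_n)$, where
\begin{align*}
H(\bar u,z)&=\frac12\int_{-\infty}^{\bar u}\chi(y,z)\diff y,\\
\chi(y,z)&=(\bar c-y)F(y-z)+\Bigl(\bar c-y-\frac1m\Bigr)F(y-z-1),
\end{align*}
and $F(w)=\P(A/m>-w)$. Clearly $\chi\le0$ for $y\ge\bar c$. With $w=y-z$,
\[
\chi(y,z)=\begin{cases}
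0,&w\le-\ell,\\
m(\bar c-y)2^{-\ell-2},&-\ell<w\le1-\ell,\\
\bigl(3m(\bar c-y)-1\bigr)2^{-j-3},&-j<w\le1-j,\quad1\le j<\ell,\\
(1+\frac m8)(\bar c-y)-\frac18,&0<w\le1 .
\end{cases}
\]
For $z\ge-m$ and $w>-\ell$ we have $3m(\bar c-y)\le3m(\ell+2)<1$. So the third line is negative, and
\begin{equation}\label{eq:H1}
H(\bar u,z)\le2^{-\ell}\qquad\text{if }\bar u\le z .
\end{equation}
If $-m\le z<\bar u\le\frac34$, integration gives, with $c'=\bar c-\frac18$,
\begin{equation}\label{eq:H2}
\begin{split}
H(\bar u,z)&=-\tfrac1{16}+\tfrac14\bigl[(c'-z)^2-(c'-\bar u)^2\bigr]+O(m),\\
\partial_zH(\bar u,z)&=-\tfrac12(c'-z)+O(m).
\end{split}
\end{equation}

\paragraph{Deterministic timers.}
For constant $\bar u$, the value of $J$ is continuous in $(\bar u,\bar c)$. By \eqref{eq:H2}, its maximum over $\bar u\in[\frac14,\frac34]$ is $m^2(\frac14c'^2-\frac1{16}+O(m))$. Choose $\bar c=\frac58+O(m)$ so that this maximum is exactly zero, and let $u^*$ be a maximiser.

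For this $\bar c$, the first line of \eqref{eq:H2} is at most $-\frac14(\bar u-\frac12)^2+O(m)$. Together with \eqref{eq:H1}, this shows that $H(\bar u,z)\le2^{-\ell}$ for all $z\ge-m$ if $\bar u\le\frac14$ or $\bar u=\frac34$. The bound extends to $\bar u>\frac34$ because $\chi\le0$ for $y\ge\bar c$. Hence
\[
J_1\le m^22^{-\ell}.
\]

\paragraph{A random timer.}
Let $u$ equal $mu^*$ or $-a_*$, each with probability $\frac12$. Mark the resulting solution of \eqref{eq:rec} with a tilde. Let $Y,z$ belong to the constant timer $mu^*$, with the same $A_n,B_n$. Then $\tilde Y_n\le Y_n$.

With probability $\frac14$ we have $u_n=-a_*$ and $B_n=0$. In this case $Y_n\ge m/4$ and $\tilde Y_n\le m\tilde z_n\le2m^2$. Therefore $\E(z_n-\tilde z_n)\ge\gamma/20$ for small~$m$. Moreover $\E H(u^*,z_n)=0$, and $\partial_zH(u^*,z)\le-\frac15$ on $[-m,2m]$ by \eqref{eq:H2}. It follows that
\[
J(\nu)=\frac{m^2}2\,\E\bigl[H(u^*,\tilde z_n)-H(u^*,z_n)\bigr]\ge\frac{m^2\gamma}{200}.
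\]
Since $\ell\ge1/(2.4\rho_0)-1$ and $\gamma\ge\rho_0^2/8$, we have $J(\nu)>2^{1/(3\rho_0)}J_1$ for small~$\rho_0$. Lemma~\ref{lem:red} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:false} for Strategy IV}
We start from a limiting problem in which two timer values at station~$1$ are tied. A small load at the stations $2,\dots,N-1$ then links consecutive cycles and breaks the tie in favour of a mixture.

\paragraph{The constants.}
Let $T>0$ solve $1-e^{-T}=\rho_0T$, and put
\[
g=\frac{T^2/2}{1-(1+T)e^{-T}},\qquad
Q(t)=\frac{t^2}2-(T+ge^{-T})t+g(1-e^{-t}).
\]
Then
\begin{equation}\label{eq:g}
g\rho_0^2=\frac{\int_0^T(1-e^{-t})e^{-t}\diff t}{\int_0^Tte^{-t}\diff t}<1 .
\end{equation}
We have $Q(0)=Q(T)=Q'(T)=0$, and $Q'$ is strictly convex. By Rolle's theorem, its other zero lies in $(0,T)$. Hence $Q'(0)>0$, and $Q\ge0$ on $[0,\infty)$ with zeros exactly at $0$ and~$T$.

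Choose $r>0$ with $r-g\tanh r=Q'(0)$. Let $R^0$ be uniform on $\{0,2r\}$ and put
\[
\beta=\E e^{-R^0}=\frac1{1+\tanh r},\qquad
\vartheta=\frac g\beta=r+T+ge^{-T},\qquad K_0=\vartheta(r+\beta).
\]
Then $K_0>r^2=\frac12\E(R^0)^2$, and
\begin{equation}\label{eq:Q}
Q(t)=K_0+rt+\tfrac12t^2-\vartheta\bigl(r+t+\beta e^{-t}\bigr).
\end{equation}

\paragraph{The model.}
Let $\eta\to0$, and let $\kappa,\vartheta'$ be real constants to be chosen below. The service times are exponential, and
\[
\lambda_1=\rho_1=\eta^4,\qquad
\lambda_i=\eta^{-2},\ \ \rho_i=\frac\eta{N-2}\ \ (1<i<N),\qquad
\lambda_N=1 .
\]
Station~$N$ carries the remaining load $\rho_0-\eta-\eta^4$. All switchover times vanish except $R:=R_N=R^0+R^*$. Here $R^*\in\{0,\eta^{-2}\}$ is independent of $R^0$, and $\P(R^*>0)=O(\eta^4)$ is chosen so that $\frac12r_0^{(2)}=K_0+\kappa\eta$. Thus $r_0=r+O(\eta^2)$. We study
\[
\Psi=(r_0+f_0)(\bar D-D_0-\vartheta-\vartheta'\eta).
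\]

\paragraph{Expansion of the delay.}
Fix $M>3(\vartheta+1)(r+4)$. Let $\tau=\tau_1\le M$ be possibly random, and let the other timers be arbitrary constants. Put
\[
a=1-e^{-\tau_N},\qquad \omega(a)=\int_0^{\tau_N}te^{-t}\diff t .
\]
The function $\omega$ extends continuously to $[0,1]$. The following estimates are uniform in these timers, and random error terms are measured in $L^2$.

Waiting ends at the first arrival, so $W_N=O(1)$ and $W_i=O(\eta^2)$ for $1<i<N$. By \eqref{eq:fluct} and \eqref{eq:L2}, all $S_i$ are $O(1)$, and
\[
S_i=\rho_i(I_i+S_i)+W_i+O(\eta^2)\qquad(i<N).
\]
We have $W_1=\tau$ unless a message reaches station~$1$ within the time $I_1+\tau$, which has probability $O(\eta^4)$. So $W_1$ and $S_1$ both equal $\tau+O(\eta^2)$.

Let $S$ be the length of the preceding visit to station~$N$; the variables $S,R,\tau$ are independent. For $1<i<N$ we get $S_i=O(\eta)$, and hence $I_i+S_i=S+R+\tau+O(\eta)$. Consequently,
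\[
I_N=R+\tau+\eta(S+R+\tau)+O(\eta^2).
\]
Station~$N$ is found empty with probability $\pi=\E e^{-I_N}$, and $f_N=a\pi$. Define
\[
\pi_0=\beta\,\E e^{-\tau},\qquad
\pi_1=\E\bigl[(R^0+\tau)e^{-R^0-\tau}\bigr],\qquad
\bar S=\frac{\rho_0(r+\E\tau)+a\pi_0}{1-\rho_0}.
\]
Then $\pi=\pi_0+O(\eta)$ and $\E S=\bar S+O(\eta)$. Using $|e^{-x}-1+x|\le x^2/2$ for $x\ge0$, we obtain
\[
\pi=\pi_0-\eta(\bar S\pi_0+\pi_1)+O(\eta^2).
\]
The ages satisfy $\alpha_{1N}=R$ and, for $1<j<N$, $\alpha_{1j}=S+R+O(\eta)$ and $\alpha_{Nj}=O(\eta)$. Also $d_1=0$ and $d_N=\eta r+O(\eta^2)$. By the Cauchy--Schwarz inequality,
\begin{align*}
U_1+d_1f_1&=\rho_0\bigl(r\E\tau+\tfrac12\E\tau^2\bigr)+\eta\bar S\,\E\tau+O(\eta^2),\\
U_N+d_Nf_N&=\eta\bigl(\omega(a)+ra\bigr)\pi_0+O(\eta^2),
\end{align*}
and the other stations contribute $O(\eta^2)$. Inserting this into \eqref{eq:D} and using \eqref{eq:Q}, we find
\begin{equation}\label{eq:Psi}
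\Psi=\E Q(\tau)+\vartheta(1-a)\pi_0+\eta\,\Omega(\tau,a)+O(\eta^2),
\end{equation}
where
\begin{align*}
\Omega(\tau,a)={}&\bar S\Bigl(\frac{\E\tau}{\rho_0}+\vartheta a\pi_0\Bigr)+\frac{(\omega(a)+ra)\pi_0}{\rho_0}+\vartheta a\pi_1\\
&+\kappa-\vartheta'(r+\E\tau+a\pi_0).
\end{align*}

\paragraph{A random timer.}
Let $\tau^{(p)}$ equal $T$ with probability $p$ and $0$ otherwise. For this timer, $\E Q(\tau)=0$, $\E\tau=pT$ and $\pi_0=\beta(1-p\rho_0T)$. Thus $\Omega(\tau^{(p)},1)$ is a quadratic polynomial in~$p$. Only its first summand contributes to the leading coefficient, which by \eqref{eq:g} is
\[
\delta=\frac{T^2(1-\beta)(1-g\rho_0^2)}{1-\rho_0}>0 .
\]
The factor $r+\E\tau+\pi_0$ is affine in $p$ with slope $T(1-\beta\rho_0)\ne0$. We can therefore choose $\kappa$ and $\vartheta'$, independently of $\eta$, such that
\[
\Omega(\tau^{(p)},1)=-\delta p(1-p).
\]
Take $\tau_1=\tau^{(1/2)}$, $\tau_N=1/\eta$, and the other timers zero. Then $\Psi=-\delta\eta/4+o(\eta)$, and $r_0+f_0$ is bounded. So there is a constant $\delta'>0$ such that, for small~$\eta$,
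\begin{equation}\label{eq:IVrand}
\bar D\le D_0+\vartheta+\vartheta'\eta-\delta'\eta .
\end{equation}

\paragraph{Deterministic timers.}
For constant $\tau_1$, the terms of order $1$ and $\eta$ in \eqref{eq:Psi} are continuous in $(\tau_1,a)\in[0,M]\times[0,1]$. The term of order $1$ is non-negative and vanishes only at $(0,1)$ and $(T,1)$. At these two points $\Omega$ vanishes too. By compactness, $\Psi\ge-o(\eta)$ uniformly for $\tau_1\le M$.

Now let $\tau_1>M$. The ratio
\[
\frac{\E W_1^2}{2f_1}=\frac{\int_0^{\tau_1}te^{-\lambda_1t}\diff t}{\int_0^{\tau_1}e^{-\lambda_1t}\diff t}
\]
increases with $\tau_1$ and tends to $M/2$ for $\tau_1=M$. Hence $U_1\ge\rho_0Mf_1/3$ for small~$\eta$. Moreover $f_1\ge1$. Otherwise $\E C$ would be bounded, station~$1$ would be found empty with probability $1-o(1)$, and we would have $f_1\ge M(1-o(1))>1$. Since $r_0+f_0\le r+3+f_1$ for small $\eta$, formula \eqref{eq:D} gives
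\[
\Psi\ge\tfrac13Mf_1-(\vartheta+1)(r+3+f_1)>0 .
\]
As $r_0+f_0\ge r$, all deterministic timers satisfy $\bar D\ge D_0+\vartheta+\vartheta'\eta-o(\eta)$, uniformly. Comparison with \eqref{eq:IVrand} shows that $G_2>G_1$ for small~$\eta$. \qed

\end{document}
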